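# On domain-partitioning induction criteria: worst-case bounds from concavity alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Top-down algorithms grow a decision tree by repeatedly decreasing a concave index of impurity. Nock and Nielsen studied this decrease on learning samples built from Set-Cover instances with optimum $c^*$. They showed that, under a complexity assumption, no index and no polynomial-time algorithm can guarantee a relative decrease better than $O(1/c^*)$ per split. Their proof goes through Feige's inapproximability theorem.

In this paper, we prove their theorem in a few lines, from the fact that a concave function lies above its chords. We obtain the explicit bound $2/c^*$ for every index, every algorithm and every sample size, with no complexity assumption. Using tangents instead of chords, we also recover their matching bounds for the usual indexes in a single calculation.

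*Keywords:* Decision trees; Index criteria; Concavity; Set cover

## 1. Introduction

A decision tree is usually learned one split at a time. Starting from a single leaf, the learner looks for a test that makes the classes less mixed, and measures its progress with an *index criterion*. CART uses the Gini index for this purpose [2], and C4.5 uses the entropy [10]. Kearns and Mansour [7] showed that the guarantees available for this scheme depend strongly on the index. Their best guarantee holds for a third one, Matsushita's.

Nock and Nielsen [9] reached the same ranking on samples that encode Set-Cover instances. Their main theorem [9, Theorem 3] is a limit common to all indexes: unless $NP\subseteq DTIME[n^{\log\log n}]$, the relative decrease per split that a polynomial-time algorithm can guarantee is $O(1/c^*)$, where $c^*$ is the size of a smallest cover. They then show that Matsushita's index attains this limit, while the entropy, the Gini index and the error do not.

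Their proof of the limit compounds the decrease along the whole tree, extracts a small cover, and invokes Feige's theorem [5]. It therefore depends on the PCP theorem and on parallel repetition. The later result of Dinur and Steurer [4] would weaken the assumption to $P\neq NP$, but still depends on the PCP theorem. We know of no other proof. Blanc, Lange and Tan [1] give unconditional lower bounds for all index-based heuristics, but for a different quantity, the size of the tree.

In this paper, we show that no hardness result is needed. On these samples, *the fraction of the index that a split removes is at most the fraction of the remaining positive examples that it covers*. If the sets are $c^*$ disjoint blocks of equal size, the first split covers a fraction $1/c^*$, and the theorem follows.

Several ingredients come from earlier work. The samples are a standard construction [6,9]. Nock and Nielsen already examine the first split, on modified Feige instances, in their bounds for the entropy and the Gini index [9, Theorems 6 and 8]. They also use tangent inequalities for the entropy. The function $F$ below is a perspective transform of the index, which Nock and Henecka [8] use to study sensitivity in differential privacy. What we add is that one chord inequality controls the first split for all indexes at once, and that a plain partition can replace Feige's instances.

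Section 2 fixes the notation and Section 3 describes the samples. Section 4 proves the main theorem and then the ranking. Section 5 treats narrower families of samples and larger classes of tests, and Section 6 concludes.

## 2. Index criteria and their minimization with DT

A learning sample is a finite list of examples, each a Boolean vector labeled positive or negative. A decision tree (DT) tests one variable at each internal node, and so distributes the examples among its leaves.

Following [7,9], an *index function* is a continuous concave function $I$ on $[0,1]$, symmetric about $1/2$, with $I(0)=I(1)=0$ and $I(1/2)=1$. By concavity, $I>0$ on $(0,1)$. Matsushita's index, the entropy, the Gini index and the error are, respectively,

$$I_M(z)=2\sqrt{z(1-z)},\qquad I_H(z)=-z\log_2 z-(1-z)\log_2(1-z),$$

$$I_G(z)=4z(1-z),\qquad I_E(z)=2\min\{z,1-z\}.$$

Let $p_\ell$ be the fraction of the sample that reaches leaf $\ell$, and $q_\ell$ the proportion of positive examples there. The index of a tree $f$ is

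$$\boldsymbol I(f)=\sum_{\ell} p_\ell\, I(q_\ell), \tag{1}$$

the sum being over nonempty leaves. *Pure* leaves, whose examples all have the same class, contribute nothing. If $f'$ is obtained by splitting an impure leaf of $f$, the *rate* of this split is

$$\frac{\boldsymbol I(f)-\boldsymbol I(f')}{\boldsymbol I(f)}. \tag{2}$$

This is the quantity bounded in [9]; see Eqs. (11)–(13) there. The top-down algorithm **TD** starts from a single leaf and, whenever it splits a leaf, chooses a test of largest rate. Its stopping rule will play no role.

## 3. Easy samples, simple trees

A Set-Cover instance consists of a set $E$ of $N$ elements and a collection $C$ of subsets whose union is $E$. We write $c^*$ for the least number of sets of $C$ that cover $E$, and $s$ for the size of a largest set of $C$.

The associated sample has one variable for each set of $C$. Each element $e\in E$ gives a positive example, in which a variable equals 1 exactly when its set contains $e$. There is a single negative example, the all-0 vector. From now on, "sample" means a sample of this form.

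**Lemma 1.** *For all integers $1\le c\le N$, there is a sample with $|E|=N$, $c^*=c$ and $s=\lceil N/c\rceil<2N/c$.*

**Proof.** Let $C$ be a partition of $E$ into $c$ nonempty blocks whose sizes differ by at most one. A cover needs every block, and $\lceil N/c\rceil<N/c+1\le 2N/c$. □

In any tree, a node that the negative example does not reach is pure or empty. As in [9], we disregard splits of such nodes and of all other pure nodes. What remains is the path of the negative example, with splits at depths $0,\dots,K-1$. We assume $K\ge1$, since otherwise there is no rate to bound. Let $m_k$ be the number of positive examples at depth $k$ on this path, so that

$$N=m_0\ge m_1\ge\dots\ge m_{K-1}\ge1,\qquad m_{K-1}\ge m_K\ge 0.$$

Equivalently, $m_k$ counts the elements not covered by the first $k$ sets tested. Define

$$F(x)=(x+1)\,I\!\left(\frac{x}{x+1}\right)\qquad(x\ge0).$$

**Lemma 2.** *The split at depth $k$ has rate $\rho_k=1-F(m_{k+1})/F(m_k)$.*

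**Proof.** When the tree is cut at depth $k$, only the leaf of the negative example can contribute to (1). That leaf holds $m_k+1$ of the $N+1$ examples, and $m_k$ of them are positive. The index is therefore $F(m_k)/(N+1)$. Substitute this in (2). □

Following [9], let $\rho_f^*(I)=\min_k\rho_k$. The *guarantee* $\rho^*_{\mathbf A}(I)$ of an algorithm $\mathbf A$ is the least value of $\rho_f^*(I)$ over all samples and all trees $f$ that $\mathbf A$ may output on them. Since the bounds are functions of $N$ and $c^*$, we take this minimum separately for each pair $(N,c^*)$.

## 4. Main results

We begin with the bound common to all indexes. It contains [9, Theorem 3].

**Theorem 3.** *Let $I$ be any index function. Every tree $f$, on every sample, satisfies $\rho_f^*(I)\le s/N$. Consequently, for all $1\le c^*\le N$ and every algorithm $\mathbf A$, deterministic or randomized and of any running time,*

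$$\rho^*_{\mathbf A}(I)<\frac{2}{c^*}.$$

**Proof.** Put $z=m_k/(m_k+1)$ and $z'=m_{k+1}/(m_{k+1}+1)$, so that $0\le z'\le z$ and $z>0$. Since $I$ is concave and $I(0)=0$, we have $I(z')\ge z'I(z)/z$. Multiplying by $m_{k+1}+1$ gives

$$F(m_{k+1})\ \ge\ m_{k+1}\frac{I(z)}{z}\ =\ \frac{m_{k+1}}{m_k}F(m_k).$$

By Lemma 2,

$$\rho_k\le\frac{m_k-m_{k+1}}{m_k}. \tag{3}$$

The first split covers at most $s$ of the $N$ elements, so $\rho_f^*(I)\le\rho_0\le s/N$. On the sample of Lemma 1 this is less than $2/c^*$, whichever tree $\mathbf A$ outputs. □

This completes the proof of the main theorem. We now turn to the ranking, and treat $I_M$, $I_H$ and $I_G$ together. Let $\eta(x)=xF'(x)/F(x)$ and $t=x\ln(1+1/x)$. Direct calculation gives the following table, whose last column defines a function $w$.

| Index | $F(x)$ | $F'(x)$ | $\eta(x)$ | $w(x)$ |
|---|---|---|---|---|
| $I_M$ | $2\sqrt x$ | $1/\sqrt x$ | $1/2$ | $1$ |
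| $I_H$ | $(t+\ln(1+x))/\ln 2$ | $\log_2(1+1/x)$ | $t/(t+\ln(1+x))$ | $1+\ln(1+x)$ |
| $I_G$ | $4x/(x+1)$ | $4/(x+1)^2$ | $1/(x+1)$ | $x$ |

In each row, $w$ is nondecreasing and $w(3x)\le3w(x)$. For $x\ge1$, the inequalities $u/(1+u)\le\ln(1+u)\le u$ at $u=1/x$ give $1/2\le t\le1$. Hence, in each row,

$$\frac1{2w(x)}\le\eta(x)\le\frac1{w(x)}\qquad(x\ge1). \tag{4}$$

Moreover, $F'$ is positive and decreasing. For $0\le y\le x$ with $x>0$, it follows that

$$(x-y)F'(x)\ \le\ F(x)-F(y)\ \le\ (x-y)F'(y), \tag{5}$$

where the right inequality requires $y>0$. The left inequality yields the lower bounds of [9, Theorems 4, 5 and 7].

**Theorem 4.** *For $I\in\{I_M,I_H,I_G\}$, we have $\rho^*_{\mathbf{TD}}(I)\ge 1/(2c^*w(N))$.*

**Proof.** We use the averaging step from the classical analysis of greedy covering (see [3]). The $m_k$ elements that remain at depth $k$ can be covered by $c^*$ sets, so some set covers at least $m_k/c^*$ of them. Since $F$ is strictly increasing, **TD** minimizes $m_{k+1}$, and thus $m_k-m_{k+1}\ge m_k/c^*$. By Lemma 2, (5) and (4),

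$$\rho_k\ \ge\ \frac{m_k}{c^*}\cdot\frac{F'(m_k)}{F(m_k)}\ =\ \frac{\eta(m_k)}{c^*}\ \ge\ \frac1{2c^*w(N)}.\qquad\square$$

The right inequality yields the upper bounds of [9, Theorems 6 and 8].

**Theorem 5.** *Let $I\in\{I_M,I_H,I_G\}$. On every sample with $s\le2N/3$, every tree $f$ satisfies $\rho^*_f(I)\le 9s/(Nw(N))$. Consequently, for all $2\le c^*\le N$ and every algorithm $\mathbf A$,*

$$\rho^*_{\mathbf A}(I)<\frac{18}{c^*w(N)}.$$

**Proof.** The integer $m_1$ satisfies $m_1\ge N-s\ge N/3$, so $m_1\ge1$ and $w(N)\le3w(m_1)$. Using (5), then $F(N)\ge F(m_1)$, and then (4), we get

$$\rho_0\ \le\ \frac{sF'(m_1)}{F(N)}\ \le\ \frac{s}{m_1}\,\eta(m_1)\ \le\ \frac{3s}{N}\cdot\frac3{w(N)}.$$

When $c^*\ge2$, the sample of Lemma 1 has $s\le\lceil N/2\rceil\le2N/3$ and $s/N<2/c^*$. □

The condition $c^*\ge2$ is needed for $I_H$ and $I_G$, because when $c^*=1$, **TD** makes a single split, of rate 1. It remains to consider the error.

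**Theorem 6.** *For $I_E$, a split has rate 0 unless it completes a cover of $E$, in which case it has rate 1. In particular, if $c^*\ge2$, then $\rho_f^*(I_E)=0$ for every tree $f$.*

**Proof.** Here $F(x)=2\min\{x,1\}$. Apply Lemma 2, and note that $m_1\ge1$ when $c^*\ge2$. □

This is [9, Theorem 9], with the exception for the completing split made explicit.

## 5. Extension of the results

The upper bounds hold on every sample whose sets are small, so they are not specific to partitions. In particular, they remain true if the family of samples is narrowed to the instances produced by Feige's reduction, which are the ones discussed in [9]. To see this, we need only three features of that construction [5, Section 4]:

- $E$ is a disjoint union of $R$ blocks of equal size, one for each random string of a verifier.
- Each set of $C$ meets at most $R/Q$ blocks, where $Q\ge2$ is the number of questions a prover may receive.
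- If the underlying formula is satisfiable, then $k'Q$ sets cover $E$, where the number $k'$ of provers is a constant.

For every satisfiable formula, we therefore have $s/N\le1/Q\le k'/c^*$ and $s\le N/2$. The first assertions of Theorems 3 and 5 then give $O(1/c^*)$ and $O(1/(c^*w(N)))$ for every tree. This uses neither the soundness of the reduction, which is its difficult part, nor the rebalancing of set sizes in [9, Lemma 1].

The class of tests can also be enlarged. Suppose that a test may be any Boolean function of at most $d$ variables. Lemma 2 and inequality (3) still hold along the path of the negative example. A positive example can leave this path only if one of the tested variables equals 1 on it, so $m_0-m_1\le ds$. The first assertions of Theorems 3 and 5 thus hold with $ds$ in place of $s$. Theorem 4 is unchanged as long as single variables remain available as tests.

## 6. Discussion and conclusion

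For all $2\le c^*\le N$, the best guarantee that any algorithm can offer is

$$\Theta\!\left(\frac1{c^*}\right)\ \text{for } I_M,\qquad \Theta\!\left(\frac1{c^*\log N}\right)\ \text{for } I_H,\qquad \Theta\!\left(\frac1{c^*N}\right)\ \text{for } I_G,\qquad 0\ \text{for } I_E.$$

Algorithm **TD** attains each of these orders, and no index function improves on Matsushita's by more than a constant factor. These are the conclusions of Nock and Nielsen, now free of any assumption on complexity classes or running time.

The worst case over samples in the definition of $\rho^*_{\mathbf A}$ is essential, in their theorem as in ours. If $C$ consists of disjoint sets of sizes $1,2,4,\dots,2^{c^*-1}$, then **TD** with $I_M$ at least halves $m_k$ at every step. All its rates are then at least $1-1/\sqrt2$, however large $c^*$ is.

Finally, inequality (3) also contains the link with approximation on which the original proof rests. If $m_K=0$ and $\rho_f^*(I)=r>0$, then $1\le m_{K-1}\le Ne^{-r(K-1)}$, so the tested sets form a cover of size at most $1+(\ln N)/r$. A large guaranteed rate would thus produce small covers. No hardness theorem is needed to exclude such a rate, however, because on the samples of Lemma 1 no first split achieves it.
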